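# How Many Honest Buses Can an "Unobservable" Data Attack Frame? The Exact False-Alarm Ratio of Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex detector of Gao et al. locates unobservable attacks on synchrophasor data by splitting the measurements into a low-rank matrix and a transformed column-sparse matrix. Its guarantee excludes false alarms, but on a sparse grid it covers only a few attacked buses. We ask how many honest buses a larger attack can make the detector accuse. In the range of penalties where we prove recovery of the system's dynamics, the worst-case ratio of falsely accused to attacked buses is exactly $(\alpha+\delta)\gamma_r$, where $\gamma_0=0$ and $\gamma_b^2-\gamma_{b-1}^2=(1+\delta\gamma_b)^2$. Here $r$ is the rank, $1/\delta$ is the safety margin of the penalty, and $\alpha$ measures how well the attack imitates the dynamics. The factor $\gamma_r$ grows like $\sqrt r$ up to $r\approx\delta^{-2}$ and exponentially afterwards. For every fixed margin there are $n$-bus networks of degree three on which an intruder with no knowledge of the dynamics attacks $O(1)$ buses and frames $\Theta(n/\log n)$ others.

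**Index Terms:** cyber data attacks, false alarms, matrix decomposition, synchrophasor measurements.

## I. Introduction

An intruder who knows the model of a power network can alter its measurements so that they remain consistent with a false state [2]. No test on a single snapshot reveals such an attack. Gao et al. [1] observed that a sequence of snapshots can reveal it, because the time series of phasor measurement units (PMUs) form a matrix of low rank. Extending Outlier Pursuit [3], they locate the attacked buses with a convex program.

The program also determines which data the operator discards. If it accuses honest buses, the intruder has disabled measurements that it never touched. Following [4], we call this *framing*. The guarantee in [1] excludes framing under the condition $k\mu<1$, where $k$ is the number of attacked buses and $\mu$ is the coherence of the measurement matrix. On a network of degree three with identical short lines, this allows at most three attacked buses. To our knowledge, the number of false accusations beyond that point has not been studied.

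This paper determines its worst case. Informally, the penalty biases the estimate at each attacked bus, and the bias spreads along the lines like a mass. An honest bus absorbs a limited amount and is accused once it is full. With $r$ dynamic modes there are $r$ kinds of mass. A bus filled by one mode cannot hold its own share of the others and passes that share on, so false alarms can cause further false alarms.

We obtain three results. (1) On every PMU network, we bound the total weight of the framed buses by an explicit multiple of the weight of the attacked ones. (2) We show that this multiple is best possible for all values of its parameters. (3) We construct a cascade in which a bounded number of attacked buses frames a nearly linear number of honest ones, with the line impedance held fixed.

Section II sets up the question and reviews earlier work. Section III contains the upper bound, Section IV the constructions, and Section V the conclusions. All proofs are completed in the Appendix.

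## II. Problem Formulation and Related Work

### A. Measurements and the detector

We use the noiseless model of [1]. There are $n$ buses, $p$ channels and $t$ time instants. The matrix $\bar W\in\mathbb C^{p\times n}$ maps bus voltages to channel readings. A voltage channel gives a row with one nonzero entry, and a line-current channel gives a row with two. Scaling the columns of $\bar W$ to unit norm gives $W$. The operator observes

$$M=\bar L+\bar CW^T,\qquad \bar L=X\bar W^T=\bar U\bar\Sigma\bar V^\dagger ,$$

where $X$ holds the true states and $\bar L$ has rank $r\ge1$. The nonzero columns of $\bar C$ form the attacked set $\bar{\mathcal I}$. For a penalty $\lambda>0$, the detector computes

$$(L^*,C^*)\in\arg\min\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad L+CW^T=M. \tag{1}$$

We write $A_j$ for column $j$ of $A$, $A^\ddagger$ for the conjugate and $A^\dagger$ for the conjugate transpose. The norms $\|A\|_{1,2}$ and $\|A\|_{\infty,2}$ are the sum and the maximum of the Euclidean column norms. The norms $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms. Subgradients refer to $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^\dagger B$, and $[A;B]$ denotes vertical stacking.

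Put $G=W^TW^\ddagger$. As in [1], let

$$\epsilon=\|\bar V^\dagger W^\ddagger\|_{\infty,2},\qquad \mu=\max_{i\ne j}|G_{ij}|,\qquad \sigma_m=\max_{|\mathcal I|\le m}\|(W_{\mathcal I}^\dagger W_{\mathcal I})^{-1}\|,$$

with $\sigma_m=\infty$ if an inverse does not exist. If $\sigma_m$ is finite and $\Delta$ has at most $m$ nonzero columns, then

$$\|\Delta\|_{1,2}\le\sqrt{m\sigma_m}\,\|\Delta W^T\|_F. \tag{2}$$

### B. Framed buses and the problem

Bus $j$ is *flagged* if $C_j^*\ne0$. It is *framed* if it is flagged and $j\notin\bar{\mathcal I}$. Let $\mathcal F$ be the set of framed buses. The method of [1] discards every channel in the column support of $C^*W^T$, which includes the voltage channel of a framed bus.

**Margin.** We have $\|\bar L-CW^T\|_*\ge\|\bar L\|_*-\epsilon\|C\|_{1,2}$. Hence, if $\lambda>\epsilon$ and there is no attack, nothing is flagged. We call $\lambda/\epsilon$ the *margin*.

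**Alignment.** The *alignment* of an attack is

$$\max_{i\in\bar{\mathcal I}}\ \|\bar U^\dagger\bar C_i\|/\|\bar C_i\| .$$

It is close to one if an injected signal imitates the system's dynamics. An isotropic random column has mean squared alignment $r/t$, so small alignment models an intruder who does not know the dynamics.

**Weights.** To compare buses of different electrical size, fix weights $w_j\ge1$ with

$$\sum_{i\ne j}|G_{ij}|\,w_i\le w_j\quad\text{for all }j, \tag{3}$$

and let $w(\mathcal A)=\sum_{j\in\mathcal A}w_j$.

Such weights exist on every PMU network (cf. [14]). Let $B$ have off-diagonal entries $|G_{ij}|$ and zero diagonal. For $x\ge0$, the form $x^T(I-B)x$ is at least the sum over rows $l$ of $(|W_{li}|x_i-|W_{lj}|x_j)^2$, where $\{i,j\}$ contains the support of row $l$. Each irreducible block of $B$ therefore has Perron eigenvalue at most one, and its scaled Perron vector satisfies (3).

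Without shunt admittances one may take $w_j\propto\|\bar W_j\|$. In all our examples $w\equiv1$, so weights simply count buses.

The problem is to find the largest possible value of $w(\mathcal F)/w(\bar{\mathcal I})$ for a given rank, margin and alignment.

### C. Relation to earlier work

The guarantees in [1], [3] concern the regime $\mathcal F=\emptyset$. The closest work on the opposite regime is that of Zhang et al. [5]. They showed that an intruder who predicts the measurements perfectly can make (1) flag either nothing or at least one honest bus. They never observed the second outcome in their experiments. Further evasion attacks appear in [6]. The framing attack of [4] targets residual tests on one snapshot.

Program (1) is also the multivariate square-root Lasso with a group penalty, studied under random noise in [7], [8]. For the ordinary Lasso with a well-conditioned design, a constant margin ensures that $O(k)$ variables are selected [9]. Theorem 3 shows that no universal constant margin does this for (1).

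Our counting argument starts from the conservation of mass that bounds the support in scalar $\ell_1$-penalized elliptic equations [10, Sec. 3.3] and in the divisible sandpile [11]. An isotropic vector equation of this kind is studied in [12]. The nuclear norm makes our equation anisotropic, and this is what produces the dependence on $r$.

As $\delta\to0$, our growth factor has the order $\min\{\sqrt r,\sqrt{\log\kappa}\}$ found in [13] for the length of a quadratic gradient flow with condition number $\kappa$. We borrow from that setting the use of widely separated eigenvalues in lower bounds.

## III. An Upper Bound on Framing

### A. The framing ratio and the guarantee

For $\delta\in(0,1)$, let $\gamma_0=0$ and let $\gamma_b=\gamma_b(\delta)$ be the positive solution of

$$\gamma_b^2=\gamma_{b-1}^2+z_b^2,\qquad z_b=1+\delta\gamma_b. \tag{4}$$

The $z_b$ increase with $b$, and $z_1=\gamma_1=1/(1-\delta)$. Define the *framing ratio*

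$$\Gamma=(\alpha+\delta)\,\gamma_r(\delta).$$

**Theorem 1.** *Let the attack have alignment at most $\alpha<1$ and weight $k=w(\bar{\mathcal I})$. Fix $\delta\in(0,1)$, $0<\zeta\le(1-\delta)/6$, and a positive integer $m\ge4(1+\Gamma)k/(1-\delta)$. Suppose that*

$$\frac{\epsilon}{(1-3\zeta)\,\delta}\ \le\ \lambda\ \le\ \frac{\zeta}{\sqrt{m\sigma_m}}. \tag{5}$$

*Then (1) has a unique solution, $L^*$ has the column space of $\bar L$, every attacked bus is flagged, and*

$$w(\mathcal F)\le\Gamma\,w(\bar{\mathcal I}).$$

*The theorem remains true if $\gamma_r$ is replaced by*

$$\tilde\gamma=\delta^{-1}\Big((9\kappa)^{2\delta^2/(1-\delta)^2}-1\Big)^{1/2},$$

*where $\kappa$ is the ratio of the largest to the smallest nonzero singular value of $\bar L$.*

### B. Discussion of $\lambda$ and $r$

For small $\zeta$, the left side of (5) says that the margin is essentially at least $1/\delta$. The right side has the form of the upper limit in [1], with $m$ in place of $k$. If $r$ and $\delta$ are fixed, $\sigma_m$ is bounded and $\epsilon=O(n^{-1/2})$, the interval is nonempty for $k$ up to a constant multiple of $n$.

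**Lemma 1.** *Let $\beta_r^2=\dfrac{(1-\delta^2)^{-r}-1}{\delta^2(1-\delta^2)}$. Then $\beta_r\le\gamma_r\le3\beta_r$ and $\gamma_r\ge\sqrt r$. If $\delta\sqrt r<1$, then $\gamma_r\le\sqrt r/(1-\delta\sqrt r)$.*

With $\delta=1/(2\sqrt r)$, this gives $\Gamma\le1+2\alpha\sqrt r$. An attack of alignment zero then frames at most its own weight. With a fixed margin, which is the order of the smallest penalty allowed in [1], $\Gamma$ grows like $(1-\delta^2)^{-r/2}$. For example, at $\delta=1/2$ we have $\gamma_1=2$, $\gamma_4\approx6.3$ and $\gamma_{10}\approx21.6$. The bound $\tilde\gamma$ shows that this growth requires widely spread singular values.

The proof also supplies a remedy. It shows that

$$(I-\bar U\bar U^\dagger)C^*=(I-\bar U\bar U^\dagger)\bar C .$$

Without noise, projecting $C^*$ off the recovered column space therefore clears exactly the framed buses.

### C. Proof outline of Theorem 1

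Rotate the time coordinates so that $\bar U=[I_r;0]$ and $\bar L=[L_0;0]$. As in [1], [3], we use an oracle problem. Ours prescribes the column space but leaves the support free:

$$\min_{E\in\mathbb C^{r\times n}}\ \|L_0-EW^T\|_*+\lambda g(E),\qquad g(E)=\|\bar C+[E;0]\|_{1,2}. \tag{6}$$

For $h\in\partial g(E)$, define the *load* of bus $j$ by

$$\chi_j=1\quad(j\in\bar{\mathcal I}),\qquad \chi_j=\frac{(\|h_j\|-\delta)_+}{1-\delta}\quad(j\notin\bar{\mathcal I}).$$

Loads lie in $[0,1]$, and $E_j\ne0$ implies $\chi_j=1$. We bound their sum with a discrete form of Kato's inequality [15].

**Lemma 2.** *Let $\varphi$ be a norm on $\mathbb C^d$, let $u\in\mathbb C^{d\times n}$, and let $\phi_j\in\partial\varphi(u_j)$. Then $\sum_jw_j\langle\phi_j,(uG)_j\rangle\ge0$.*

The main step is the choice of $\varphi$. Its dual ball is an intersection of $r$ ellipsoidal cylinders whose radii are the numbers $z_b$.

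**Lemma 3.** *For every positive definite $S\in\mathbb C^{r\times r}$ there is a norm $\varphi$ such that, for all $v\neq0$ and $\phi\in\partial\varphi(v)$,*

$$\text{(a)}\quad\frac{\|v\|}{1-\delta}\le\varphi(v)\le\gamma_r\|v\|,\qquad\text{(b)}\quad\langle\phi,Sv\rangle\ge(1+\delta\|\phi\|)\,\|Sv\| .$$

*If $S$ has condition number at most $3\kappa$, there is also such a norm with $\tilde\gamma$ in place of $\gamma_r$.*

**Lemma 4.** *Let the attack be as in Theorem 1. Let $S\succ0$, $h\in\partial g(E)$ and $u=S^{-1}E/\lambda$. If $\|h+uG\|_{\infty,2}\le\delta$, then $\sum_{j\notin\bar{\mathcal I}}w_j\chi_j\le\Gamma k$.*

A *certificate* for $E$ is a triple $(S,Q,h)$ with

$$S\succ0,\quad QQ^\dagger=I_r,\quad SQ=L_0-EW^T,\quad QW^\ddagger=\lambda h,\quad h\in\partial g(E). \tag{7}$$

**Lemma 5.** *Suppose that $E$ has a certificate with $\sum_jw_j\chi_j\le(1-\delta)m/4$, and that $\lambda\sqrt{m\sigma_m}\le(1-\delta)/6$. Then $([SQ;0],\ \bar C+[E;0])$ is the unique solution of (1).*

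**Lemma 6.** *Under the hypotheses of Theorem 1, some $E$ has a certificate with $\sum_{j\notin\bar{\mathcal I}}w_j\chi_j\le\Gamma k$.*

Lemmas 5 and 6 prove Theorem 1. The matrix $SQ$ has rank $r$, and every framed bus has load one. Every attacked bus is flagged because, for $\alpha<1$, the last $t-r$ entries of $\bar C_i$ are not all zero.

## IV. Attacks That Attain the Bound

Call a connected network *cubic* if each bus has three lines, all lines have the same impedance $Z$ and no shunt admittance, and each bus has a PMU measuring its voltage and its three line currents. If $A$ is the adjacency matrix, then

$$G=I-\frac{2}{6+|Z|^2}A .$$

The weights $w\equiv1$ satisfy (3). The matrix $G^{-1}$ is symmetric and entrywise nonnegative, with row sums $\sigma:=1+6/|Z|^2$. In particular, $\sigma_m\le\sigma$.

**Theorem 2.** *Let $t>r\ge1$, $\alpha\in[0,1)$, $\delta\in(0,1)$ and $\Gamma'<\Gamma$. There are a cubic network, data of rank $r$, an attack and a penalty that satisfy the hypotheses of Theorem 1 with $w\equiv1$, and for which $|\mathcal F|>\Gamma'|\bar{\mathcal I}|$.*

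Thus $\Gamma$ is the exact supremum. In particular, the worst-case ratio at alignment zero stays bounded as $r$ grows if and only if $\delta=O(r^{-1/2})$.

The proof of Theorem 2 uses many attacked buses and small impedances. Exponential growth also occurs with both quantities fixed.

**Theorem 3.** *Fix $\delta\in(0,1)$, $J=\lceil(60/\delta)^2\rceil$ and $0<|Z|\le1/J$. For all $t>r\ge1$ there are a cubic network with impedance $Z$ and $n=\Theta(r2^{r/J})$ buses, data $\bar L=X\bar W^T$ of rank $r$, and a penalty such that*

$$\lambda=\Theta(\sqrt{r/n}),\qquad \epsilon\le\delta\lambda,\qquad\|\bar V^\dagger\|_{\infty,2}=O(\sqrt{r/p}),\qquad\kappa\le2J^{r-1},$$

*and the following holds. There are a set $\mathcal I$ of at most $4J$ buses and a number $\omega>0$, independent of $t$, such that every attack with support $\mathcal I$, alignment at most $\omega$ and nonzero columns of norm at least $1/\omega$ frames $\Theta(n/\log n)$ buses. The implied constants depend only on $\delta$ and $Z$.*

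These data are incoherent in the sense of [1], and without an attack they raise no alarm. Yet strong white noise injected at $\mathcal I$ over a long window starts the cascade with high probability.

Both theorems use one family of networks. Take layers $0,\dots,H$ of sizes $n_0=2$ and $n_{x+1}\in\{n_x,2n_x\}$, with $n_H\ge4$, and put $\ell=\sum_xn_x$. Connect them as follows.

- Give each bus of layer $x<H$ its own $n_{x+1}/n_x$ children in the next layer. If $n_{x+1}=n_x$, add a perfect matching inside layer $x$.
- Join layer $H$ into a cycle.
- Join the two buses of layer $0$ through a chain of $rR$ *diamonds*. A diamond is $K_4$ minus an edge and is attached at its two vertices of degree two. We call its other two vertices *twins*.

The result is a cubic network with $n=\ell+4rR$ buses.

A *pattern of level* $\delta'\in(0,1)$ consists of disjoint sets $\mathcal I,\mathcal F_0$ within layers $2,\dots,H-2$, a positive diagonal matrix $S$, and real $r\times n$ matrices $u,h$ that vanish outside $\mathcal I\cup\mathcal F_0$. We require

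$$u_j\neq0\ \text{ and }\ h_j=\frac{Su_j}{\|Su_j\|}\ \ (j\in\mathcal F_0),\qquad\|h_i\|<1\ \ (i\in\mathcal I),\qquad\|h+uG\|_{\infty,2}\le\delta'. \tag{8}$$

These conditions do not involve $R$. The next lemma turns any pattern into an instance.

**Lemma 7.** *Given a pattern of level $\delta'$, let $\lambda=1/(\delta'\sqrt R)$. Suppose that $\tau:=2\lambda\sqrt{\sigma\ell}\le(1-\delta')^2/9$. Then there is $\bar L=X\bar W^T=[L_0;0]$ of rank $r$ whose nonzero singular values are within factors $1\pm\tau$ of those of $S$, with*

$$\epsilon\le\frac{\delta'\lambda}{1-\tau},\qquad\|\bar V^\dagger\|_{\infty,2}\le3\sigma\lambda .$$

*Moreover, there is $\omega>0$, independent of $t$, with the following property. Suppose an attack has support $\mathcal I$ and, for each $i\in\mathcal I$, $\|\bar C_i\|\ge1/\omega$ and the first $r$ entries of $\bar C_i/\|\bar C_i\|$ form a vector within $\omega$ of $h_i$. Then (1) has a unique solution, and $\mathcal F=\mathcal F_0$.*

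## V. Conclusion

The detector of [1] can recover the dynamics exactly and still accuse many honest buses. In the range (5), the worst-case ratio is $(\alpha+\delta)\gamma_r(\delta)$. Against attacks of alignment zero, a margin of order $\sqrt r$ is necessary and sufficient to keep this ratio bounded.

These are worst-case results for complete, noiseless data, and they count every nonzero column of $C^*$, however small. The examples obey the linear measurement model but are not claimed to be realistic operating points. The effects of noise and of thresholding $C^*$ remain open.

## Appendix

### A. Proof of Lemma 1

Let $q=(1-\delta^2)^{-1/2}$. Solving (4), and checking the formula for $\beta_b$ directly, gives

$$\gamma_b=\delta q^2+\sqrt{q^4+q^2\gamma_{b-1}^2},\qquad\beta_b=\sqrt{q^4+q^2\beta_{b-1}^2}.$$

By induction, $0\le\gamma_b-\beta_b\le\delta q^2+q(\gamma_{b-1}-\beta_{b-1})$. Since $q^2-1=\delta^2q^2$,

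$$\gamma_r-\beta_r\le\frac{(q+1)(q^r-1)}{\delta}\le\frac{2q\sqrt{q^{2r}-1}}{\delta}=2\beta_r .$$

The remaining claims follow from $r\le\gamma_r^2=\sum_{b\le r}z_b^2\le r(1+\delta\gamma_r)^2$. ∎

### B. Proof of Lemma 2

We have $\langle\phi_j,u_j\rangle=\varphi(u_j)$ and $\langle\phi_j,G_{ij}u_i\rangle\ge-|G_{ij}|\varphi(u_i)$. Since $G_{jj}=1$, the sum is at least

$$\sum_i\varphi(u_i)\Big(w_i-\sum_{j\ne i}|G_{ij}|w_j\Big),$$

which is nonnegative by (3). ∎

### C. Proof of Lemma 3

Work in an eigenbasis of $S$, with eigenvalues $s_1\le\dots\le s_r$. Define

$$\mathcal K=\Big\{\phi\in\mathbb C^r:\ \sum_{a\ge b}\frac{s_b}{s_a}|\phi_a|^2\le z_b^2\ \text{ for }b=1,\dots,r\Big\},\qquad\varphi(v)=\max_{\phi\in\mathcal K}\langle\phi,v\rangle .$$

The set $\mathcal K$ is closed, convex and invariant under unit complex scalars. It contains the ball of radius $z_1=1/(1-\delta)$. Its elements satisfy $|\phi_b|\le z_b$, and therefore

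$$\sum_{a\le b}|\phi_a|^2\le\gamma_b^2. \tag{9}$$

Thus $\varphi$ is a norm and (a) holds.

A subgradient $\phi$ at $v$ is a maximizer in the definition of $\varphi(v)$. Let $\phi_{\ge b}$ be $\phi$ with its first $b-1$ entries set to zero. The gradient of constraint $b$ is $2s_bS^{-1}\phi_{\ge b}$. Since $0$ is strictly feasible, the Lagrange conditions give

$$Sv=\sum_{b\text{ active}}\nu_b\,\phi_{\ge b},\qquad\nu_b\ge0 .$$

If constraint $b$ is active, then $\|\phi_{\ge b}\|\ge z_b$. The function $y\mapsto y-\delta(y^2+\gamma_{b-1}^2)^{1/2}$ is increasing, and by (4) it equals one at $z_b$. Together with (9), this yields

$$\|\phi_{\ge b}\|\ge1+\delta\big(\|\phi_{\ge b}\|^2+\gamma_{b-1}^2\big)^{1/2}\ge1+\delta\|\phi\|. \tag{10}$$

Consequently

$$\langle\phi,Sv\rangle=\sum_b\nu_b\|\phi_{\ge b}\|^2\ge(1+\delta\|\phi\|)\sum_b\nu_b\|\phi_{\ge b}\|\ge(1+\delta\|\phi\|)\|Sv\| ,$$

which is (b).

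For the second statement, put $s_0=0$ and $\theta_b=1-s_{b-1}/s_b$. In the definition of $\mathcal K$, use instead the radii

$$z'_b=\frac{1+\delta\sqrt{P_{b-1}}}{1-\delta},\qquad P_0=0,\quad P_b=P_{b-1}+\theta_b(z'_b)^2 .$$

Multiply constraint $c$ by $\theta_c$ and sum over $c\le b$. This gives $\sum_{a\le b}|\phi_a|^2\le P_b$. For an active constraint $b$ we then have

$$\|\phi_{\ge b}\|\ge1+\delta\|\phi_{\ge b}\|+\delta\sqrt{P_{b-1}}\ge1+\delta\|\phi\| ,$$

which replaces (10). So the lemma holds with $\sqrt{P_r}$ in place of $\gamma_r$. Finally,

$$1+\delta^2P_b\le(1+\delta^2P_{b-1})\exp\frac{2\delta^2\theta_b}{(1-\delta)^2},\qquad\sum_b\theta_b\le1+\ln\frac{s_r}{s_1}\le\ln(9\kappa).$$

Hence $\sqrt{P_r}\le\tilde\gamma$. ∎

The rest of the proof of Theorem 1 uses $\gamma_r$ only through Lemma 3(a).

### D. Proof of Lemma 4

Put $N=h+uG$ and take $\varphi$ from Lemma 3. If $u_j\ne0$, let $\phi_j$ be any subgradient at $u_j$. If $u_j=0$, $j\notin\bar{\mathcal I}$ and $\|h_j\|>\delta$, let $\phi_j=h_j/((1-\delta)\|h_j\|)$, which lies in $\partial\varphi(0)$ by (a). In all other cases let $\phi_j=0$. Lemma 2 gives

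$$\sum_jw_j\langle\phi_j,h_j-N_j\rangle\le0. \tag{11}$$

For $j\notin\bar{\mathcal I}$ we have $\langle\phi_j,h_j-N_j\rangle\ge\chi_j$. If $u_j\ne0$, this follows from (b), because $h_j=Su_j/\|Su_j\|$. If $u_j=0$, it follows from the choice of $\phi_j$.

Now let $i\in\bar{\mathcal I}$ with $u_i\ne0$. Write $\bar C_i=[a;b]$, where $b\ne0$. Then

$$h_i=\frac{a+E_i}{(\|a+E_i\|^2+\|b\|^2)^{1/2}} .$$

Let $y=-\langle\phi_i,a+E_i\rangle/\|\phi_i\|$. By (b), $\langle\phi_i,E_i\rangle\ge0$, so $y\le\|a\|$. Also $y\le\|a+E_i\|$. If $y>0$, it follows that

$$-\frac{\langle\phi_i,h_i\rangle}{\|\phi_i\|}\le\frac{y}{(y^2+\|b\|^2)^{1/2}}\le\frac{\|a\|}{\|\bar C_i\|}\le\alpha .$$

If $y\le0$, the left side is at most zero. Thus $\langle\phi_i,h_i-N_i\rangle\ge-(\alpha+\delta)\gamma_r$ at every attacked bus. Substituting both bounds into (11) proves the lemma. ∎

### E. Proof of Lemma 5

Perturb $C=\bar C+[E;0]$ by $\Delta=[\Delta^1;\Delta^2]$. Put

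$$d_j=\|\Delta_j^2\|,\qquad D=\sum_jd_j,\qquad\rho=\|\Delta^2W^T(I-Q^\dagger Q)\|_F .$$

*Step 1: the change in the objective.* Let $Q_2=-\Delta^2W^T(I-Q^\dagger Q)/\rho$, or $Q_2=0$ if $\rho=0$. The rows of $Q_2$ are orthogonal to those of $Q$, so $\|[Q;Q_2]\|\le1$. Testing against this matrix shows that the nuclear norm increases by at least $\rho-\lambda\langle h,\Delta^1\rangle$.

The norm of an attacked column increases by at least $\langle h_j,\Delta^1_j\rangle-d_j$. By Cauchy–Schwarz, the norm of any other column increases by at least

$$\langle h_j,\Delta_j^1\rangle+\sqrt{1-\|h_j\|^2}\,d_j\ \ge\ \langle h_j,\Delta_j^1\rangle+(1-\delta)(1-\chi_j)d_j .$$

The objective therefore increases by at least

$$\rho+\lambda(1-\delta)D-2\lambda\sum_j\chi_jd_j. \tag{12}$$

*Step 2: (12) is positive when $D>0$.* Obtain $\tilde\Delta$ from $\Delta^2$ by shrinking column $j$ to length $(d_j-w_jD/m)_+$. Since $w_j\ge1$, the matrix $\tilde\Delta$ has at most $m$ nonzero columns.

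Column $j$ of $\Delta^2-\tilde\Delta$ is $w_jD/m$ times a subgradient of the Euclidean norm at $\tilde\Delta_j$. Lemma 2 gives $\langle\Delta^2-\tilde\Delta,\tilde\Delta G\rangle\ge0$. Using also $W^TQ^\dagger=\lambda h^\dagger$, we get

$$\|\tilde\Delta W^T\|_F\le\|\Delta^2W^T\|_F\le\rho+\lambda\|\Delta^2h^\dagger\|_F\le\rho+\lambda D .$$

By (2),

$$\sum_j\chi_jd_j\le\frac Dm\sum_jw_j\chi_j+\|\tilde\Delta\|_{1,2}\le\frac{(1-\delta)D}{4}+\sqrt{m\sigma_m}\,(\rho+\lambda D).$$

Hence (12) is at least $\lambda(1-\delta)D/6$. Thus $C$ is optimal, and every optimal perturbation has $\Delta^2=0$.

*Step 3: uniqueness in (6).* Suppose $E+\Delta^1$ also minimizes (6). Then equality holds in the subgradient inequalities given by $Q$ and $h$.

For the nuclear norm, equality forces the rows of $SQ-\Delta^1W^T$ into the row space of $Q$. Therefore

$$\|\Delta^1W^T\|_F=\|\Delta^1W^TQ^\dagger\|_F\le\lambda\|\Delta^1\|_{1,2}.$$

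For the penalty, equality forces $\Delta_j^1=0$ whenever $j\notin\bar{\mathcal I}$ and $\|h_j\|<1$. The remaining buses have load one, so there are at most $m$ of them. By (2), $\|\Delta^1\|_{1,2}\le\|\Delta^1\|_{1,2}/6$, and so $\Delta^1=0$. ∎

### F. Proof of Lemma 6

Consider the compact convex set of Hermitian matrices

$$\mathcal S=\{P:\ (1-3\zeta)^2L_0L_0^\dagger\preceq P\preceq(1+3\zeta)^2L_0L_0^\dagger\}.$$

For $P\in\mathcal S$, put $S=P^{1/2}$. Its condition number is at most $3\kappa$. Let $E$ minimize

$$\tfrac12\|S^{-1/2}(L_0-EW^T)\|_F^2+\lambda g(E).$$

By strict convexity, $L(P)=L_0-EW^T$ does not depend on the choice of minimizer. It is continuous in $P$, because minimizers are uniformly bounded and their limits are minimizers.

With $Q=S^{-1}L(P)$, optimality says that $QW^\ddagger=\lambda h$ for some $h\in\partial g(E)$. For $u=S^{-1}E/\lambda$, this gives

$$h+uG=\lambda^{-1}S^{-1}L_0\bar V\,\bar V^\dagger W^\ddagger .$$

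Since $\|S^{-1}L_0\|\le1/(1-3\zeta)$, these columns have norm at most $\delta$ by (5). Lemma 4 gives the required bound on the loads. In particular, $u$ has at most $m$ nonzero columns.

For a unit vector $y$, let $c=y^\dagger u$. The entries of $cG$ have modulus at most $2$. By (2),

$$\|cW^T\|^2=\langle c,cG\rangle\le2\|c\|_1\le2\sqrt{m\sigma_m}\,\|cW^T\| .$$

Thus $\|S^{-1}EW^T\|=\lambda\|uW^T\|\le2\zeta$. For every $y$, it follows that

$$\|y^\dagger EW^T\|\le2\zeta\|Sy\|\le2\zeta(1+3\zeta)\|y^\dagger L_0\|\le3\zeta\|y^\dagger L_0\| .$$

So $P\mapsto L(P)L(P)^\dagger$ maps $\mathcal S$ into itself. Brouwer's theorem gives a fixed point. At that point $QQ^\dagger=I_r$, and all of (7) holds. ∎

### G. Proof of Lemma 7

*Step 1: completing $h$.* Split the diamonds into $r$ groups of $R$. Let the row vector $\xi_a$ equal $+1$ and $-1$ on the two twins of each diamond in group $a$, and zero elsewhere. Then $\xi_aG=\nu\xi_a$ with $\nu=1+2/(6+|Z|^2)\le4/3$. The vectors $\xi_a$ are orthogonal to each other and to the rows of $h$.

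Write $hG^{-1}h^T=\sum_ab_av_av_a^T$ with orthonormal $v_a$. We have $b_a\le\sigma\ell\le\lambda^{-2}$. Set

$$\tilde h=h+\sum_a\eta_av_a\xi_a,\qquad\eta_a^2=\frac{\nu(\lambda^{-2}-b_a)}{2R}\le(\delta')^2 .$$

Then $\tilde hG^{-1}\tilde h^T=\lambda^{-2}I_r$. Hence $Q=\lambda\tilde hG^{-1}W^T$ satisfies $QQ^\dagger=I_r$ and $QW^\ddagger=\lambda\tilde h$.

*Step 2: the data.* The matrix $uG$ vanishes on the diamonds, so $N=\tilde h+uG$ has column norms at most $\delta'$. Define

$$\bar Q=Q+\lambda uW^T=\lambda NG^{-1}W^T,\qquad L_0=S\bar Q,\qquad E=\lambda Su .$$

Then $\bar L=[L_0;0]$ has the form $X\bar W^T$, and $L_0-EW^T=SQ$.

Since $\|uW^T\|_F^2\le\sigma\|uG\|_F^2\le4\sigma\ell$, the singular values of $\bar Q$ lie in $[1-\tau,1+\tau]$. This proves the claim about the singular values of $\bar L$. Up to a unitary factor, $\bar V^\dagger=(\bar Q\bar Q^\dagger)^{-1/2}\bar Q$. The two displayed bounds of the lemma now follow from $\bar QW^\ddagger=\lambda N$ and $\|\bar Q\|_{\infty,2}\le2\sigma\lambda$.

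*Step 3: the attacks.* Let each $\|\bar C_i\|\to\infty$ while the first $r$ entries of $\bar C_i/\|\bar C_i\|$ tend to $h_i$. The function $g$ depends only on these quantities. Uniformly on compact sets,

$$g(E')-\|\bar C\|_{1,2}\ \to\ g_\infty(E')=\sum_{i\in\mathcal I}\langle h_i,E_i'\rangle+\sum_{j\notin\mathcal I}\|E'_j\| .$$

By (8), $(S,Q,\tilde h)$ satisfies (7) with $g_\infty$ in place of $g$. Its loads, computed with $\delta'$, sum to $|\mathcal I\cup\mathcal F_0|<\ell$. For $m=\lceil4\ell/(1-\delta')\rceil$, the assumption on $\tau$ gives $\lambda\sqrt{m\sigma}\le(1-\delta')/6$. Step 3 of Appendix E applies unchanged and shows that $E$ is the unique minimizer of the limiting problem (6).

By convexity, the minimizers $E'$ of (6) converge to $E$. Near $E$, the matrix $L'=L_0-E'W^T$ has full row rank, so the nuclear norm has gradient $(L'L'^\dagger)^{-1/2}L'$ there. The optimality condition therefore gives a certificate for $E'$ whose subgradient $h'$ tends to $\tilde h$.

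Eventually its total load is below $\ell$, and Lemma 5 applies with $\delta'$ in place of $\delta$. Eventually also $E'_j\ne0$ on $\mathcal F_0$, while $\|h_j'\|<1$, and hence $E'_j=0$, outside $\mathcal I\cup\mathcal F_0$. This gives the required $\omega$. ∎

### H. Proof of Theorem 2

Let $G_0=I-A/3$. If $u$ takes the value $u(x)$ throughout layer $x$, then for $0<x<H$,

$$(uG_0)(x)=\tfrac13\Big[u(x)-u(x-1)+\frac{n_{x+1}}{n_x}\big(u(x)-u(x+1)\big)\Big]. \tag{13}$$

We also have

$$\|u(G-G_0)\|_{\infty,2}\le|Z|^2\|u\|_{\infty,2}/6. \tag{14}$$

*Step 1: a flux that loses one mode at a time.* By continuity, choose $0<\delta_0<\delta'<\delta$ with $(\alpha+\delta_0)\gamma_r(\delta_0)>\Gamma'$. In Steps 1 and 2, $z_b$ and $\gamma_b$ refer to $\delta_0$.

Let $z^{(b)}=(z_1,\dots,z_b,0,\dots,0)^T$, which has norm $\gamma_b$. Define

$$c_r=\frac{\alpha+\delta_0}{\gamma_r},\qquad c_{b-1}=\frac{c_b}{1-\delta_0z_b/\gamma_b},\qquad l_b=c_{b-1}z_b,\qquad f_b=c_bz^{(b)} .$$

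The numbers $c_b$ and $l_b$ are positive, and $f_0=0$. With $e_b$ the $b$th unit vector,

$$f_{b-1}-f_b=l_b\big(-e_b+\delta_0z^{(b)}/\gamma_b\big). \tag{15}$$

By (4), the inner product of (15) with $z^{(r)}$ equals $-l_b$. Summing over $b$ gives $\sum_bl_b=(\alpha+\delta_0)\gamma_r$.

*Step 2: the pattern.* Take all layers of size two except the last, which has size four and lies far from the pattern. Relabel the layers so that the pattern is symmetric under $x\mapsto1-x$. We describe the half $x\ge1$.

Layers $1,\dots,K$ belong to $\mathcal I$. They are followed by blocks $b=r,\dots,1$ of $\lceil Kl_b\rceil$ layers each, which belong to $\mathcal F_0$. Thus $|\mathcal F_0|/|\mathcal I|\ge\sum_bl_b>\Gamma'$.

Let $f(x)=xf_r$ for $0\le x\le K$. Across block $b$, let $f$ move in equal steps from $Kf_b$ to $Kf_{b-1}$. Afterwards let $f=0$. Put $u^0(x)=3\sum_{x'\ge x}f(x')$. By (13),

$$(u^0G_0)(x)=f(x)-f(x-1).$$

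On $\mathcal I$, set $h=-\alpha z^{(r)}/\gamma_r$. There $h+u^0G_0$ has column norm $\delta_0$. On block $b$, (15) shows that $\|e_b+(u^0G_0)(x)\|\to\delta_0$ as $K\to\infty$. Fix $K$ so that all these norms are below $\delta'$.

On block $b$, the vector $u^0(x)$ is nonnegative and its entries beyond the $b$th vanish. Let $S=\operatorname{diag}(s^{-1},\dots,s^{-r})$, and obtain $u$ from $u^0$ by adding $\sqrt s\,e_b$ on each block $b$. As $s\to0$, we have $u\to u^0$, and $Su(x)/\|Su(x)\|\to e_b$ on block $b$. Taking $s$ small and then $|Z|$ small, (14) gives a pattern of level $\delta'$.

*Step 3: the instance.* Choose $0<\zeta\le(1-\delta)/6$ with $\delta'<(1-3\zeta)\delta$, and choose $m$ as in Theorem 1. As $R\to\infty$ in Lemma 7, both $\lambda$ and $\tau$ tend to zero, so (5) holds for large $R$. Take $\bar C_i$ to be a large multiple of $[h_i;y]$, where $\|y\|^2=1-\alpha^2$. This attack has alignment $\alpha$ and frames $\mathcal F_0$. ∎

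### I. Proof of Theorem 3

Take $n_x=2^{1+\lfloor x/J\rfloor}$ and $H=J+r+3$. Let $\mathcal I$ consist of layers $2,\dots,J+1$, so that $|\mathcal I|\le4J$. Let $\mathcal F_0$ consist of the next $r$ layers. Index the $r$ coordinates by these layers, $a=J+2,\dots,J+r+1$.

*Step 1: one mode for each layer.* Let $\psi(v)=v(1-v/J)_+^2$ for $v\ge0$. Its derivative is Lipschitz with constant $4/J$. Fix $a$. For $x\le a$, put

$$v_x=\sum_{i=x+1}^a\frac{n_a}{n_i}\ \ge\ a-x,\qquad u_a^0(x)=3\psi(v_x),$$

and put $u_a^0(x)=0$ for $x>a$. This coordinate is supported in $a-J<x<a$.

Let $\pi_x$ be the mean slope of $\psi$ on $[v_x,v_{x-1}]$ for $x\le a$, and let $\pi_x=0$ for $x>a$. By (13),

$$(u^0G_0)_a(x)=\frac{n_a}{n_x}(\pi_{x+1}-\pi_x).$$

This vanishes for $x>a$ and for $x<a-J$. At $x=a$ it equals $-(1-1/J)^2$. For $a-J\le x<a$ we have $n_a/n_x\le2$, and the two adjacent intervals have length at most $2$. The slopes then differ by at most $8/J$, so the entry has modulus at most $16/J$.

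Set $e_x=0$ for layers outside $\mathcal F_0$. On every layer we obtain

$$\|e_x+(u^0G_0)(x)\|\le\frac{16}{\sqrt J}+\frac2J\le\frac{18}{\sqrt J}.$$

*Step 2: the pattern.* Let $u(x)=u^0(x)+J^{-1/2}e_x$ and $S=\operatorname{diag}(J^{-a})$. Let $h=0$ on $\mathcal I$, and define $h$ on $\mathcal F_0$ by (8). Three further errors arise.

- Passing from $u^0$ to $u$ changes each column of $uG_0$ by at most $2/\sqrt J$.
- On a layer $x$ of $\mathcal F_0$, we have $u_a(x)=0$ for $a<x$, $u_x(x)=J^{-1/2}$, and $0\le u_{x+i}(x)\le6i$ for $i\ge1$. So $Su(x)$ is a positive multiple of $e_x+y$, where $y\perp e_x$ and $\|y\|\le\sqrt J\sum_{i\ge1}6iJ^{-i}\le8/\sqrt J$. Hence $\|h(x)-e_x\|\le8/\sqrt J$.
- Since $\max\psi=4J/27$, we have $\|u\|_{\infty,2}\le J^{3/2}$. By (14), replacing $G_0$ with $G$ costs at most $1/\sqrt J$.

Thus $\|h+uG\|_{\infty,2}\le29/\sqrt J<\delta/2$, and we have a pattern of level $\delta'=\delta/2$.

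*Step 3: the instance.* Both $\ell$ and $|\mathcal F_0|$ are $\Theta(2^{r/J})$. Apply Lemma 7 with the least admissible $R$, which is $\Theta(\ell)$. Then $n=\Theta(r2^{r/J})$, $p=4n$ and $\lambda=\Theta(\sqrt{r/n})$. Since $\tau\le1/9$, the lemma gives the stated bounds on $\epsilon$, $\bar V$ and $\kappa$.

Because $h=0$ on $\mathcal I$, every attack described in the theorem frames exactly $\mathcal F_0$. Finally, $|\mathcal F_0|=\Theta(n/r)=\Theta(n/\log n)$. ∎
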